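# Optimal Randomized Mechanisms With Predictions for Obnoxious Facility Location on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider randomized mechanisms that place an obnoxious facility in an arbitrary compact metric space, given a predicted optimal location. For every $\gamma\ge5$ we give a group strategyproof mechanism with robustness $\gamma$ and consistency $\frac{\gamma}{2}\big(\sqrt{(\gamma+3)/(\gamma-1)}-1\big)$, and we prove that no strategyproof mechanism does better on all networks. On the rest of the tradeoff curve we determine the optimal robustness to within $0.55$. We also prove that without predictions the optimal randomized approximation ratio on general networks is exactly $2$.

## 1 Introduction

In *obnoxious facility location*, agents report their positions and a mechanism places a facility that each of them wants to be far from. Cheng, Yu and Zhang [4] introduced this game. They obtained a deterministic approximation ratio of $3$ on paths, circles and trees, and a randomized ratio of $3/2$ on paths. On general networks they obtained a deterministic ratio of $4$ and a randomized ratio of $2$.

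The ratio $2$ requires no information from the agents, since a fair coin flip between the ends of a diameter achieves it. To our knowledge it has remained open whether reports can improve on it. The best lower bound we know of for randomized mechanisms is $2/\sqrt3\approx1.155$ [6].

Istrate and Bonchiş [11] gave the mechanism a *prediction* of the optimal location. The approximation ratio under a correct prediction is called *consistency*, and the ratio under an arbitrary prediction is called *robustness*. Their deterministic mechanisms have consistency $1+\varepsilon$ and robustness $1+4/\varepsilon$ on segments, squares and circles, and also on trees when the prediction is an end of a diameter. Each topology has its own analysis. Their matching lower bound concerns deterministic mechanisms that always select an endpoint of a segment. They left open the case of randomized mechanisms, as well as higher dimensions and unrestricted predictions on trees.

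The recurrence of one curve on four topologies suggests a more basic question: *what is the best tradeoff that can be guaranteed regardless of topology?* We study this question for the class of all randomized strategyproof mechanisms.

### 1.1 Contributions and Outline

We give two group strategyproof mechanisms that work in every compact metric space, with no condition on the prediction (Theorems 1 and 2). Both have robustness about $1/\sqrt\varepsilon$ at consistency $1+\varepsilon$. For example, at robustness $5$ we obtain consistency $1.036$ in every space, where the mechanisms of [11] give $2$.

We complement these with two lower bounds, which assume nothing about a mechanism beyond strategyproofness in expectation. Theorem 3 shows that our tradeoff is exactly optimal at every robustness $\gamma\ge5$. Theorem 4 raises the lower bound without predictions from $2/\sqrt3$ to $2$. Thus the coin flip is optimal on general networks.

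Section 2 fixes the model and Section 3 states the results. Sections 4–6 prove the upper bounds, Sections 7–9 prove the lower bounds, and Section 10 combines them. Sections 11 and 12 discuss related work and open problems.

## 2 Preliminaries

Let $(X,d)$ be a compact metric space with at least two points. A *network* is a finite connected graph whose edges are segments of positive length, with the shortest-path distance. Agents and the facility may be at any point of a network, including the interior of an edge.

Write $\Delta(X)$ for the set of lotteries (Borel probability measures) on $X$. The utility of an agent at $x$ for a lottery $\mu$ is $d(x,\mu)=\mathrm E_{y\sim\mu}[d(x,y)]$. For a profile $\mathcal C=(x_1,\dots,x_n)$, let
$$SW(\mathcal C,\mu)=\sum_{i=1}^n d(x_i,\mu),\qquad OPT(\mathcal C)=\max_{y\in X}SW(\mathcal C,y).$$

A *mechanism with predictions* is a map $f:X^n\times X\to\Delta(X)$. Its last argument is the prediction $p$. The mechanism is *strategyproof* if no agent can raise its utility by misreporting, whatever the prediction and the other reports. It is *group strategyproof* if no coalition can strictly raise the utilities of all its members by misreporting.

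**Definition 1.** A mechanism $f$ is *$\gamma$-robust* if $SW(\mathcal C,f(\mathcal C,p))\ge OPT(\mathcal C)/\gamma$ for all $\mathcal C$ and $p$. It is *$\beta$-consistent* if $SW(\mathcal C,f(\mathcal C,p))\ge OPT(\mathcal C)/\beta$ whenever $p$ is optimal for $\mathcal C$.

For a mechanism that ignores $p$, robustness is the usual approximation ratio.

**Definition 2.** $\Gamma(\beta)$ is the infimum of the numbers $\gamma$ such that, for every network and every $n$, some strategyproof mechanism is $\beta$-consistent and $\gamma$-robust. The mechanism may depend on the network and on $n$.

## 3 Results

The optimal curve is parameterized by $\lambda>0$:
$$\beta(\lambda)=1+\frac{\lambda^2}{1+\lambda},\qquad \gamma(\lambda)=1+\frac1{\lambda(1+\lambda)}.$$
The first function increases, the second decreases, and $\beta(\lambda)=\lambda\gamma(\lambda)$. Eliminating $\lambda$ gives the formula in the abstract. Put $\lambda_0=(\sqrt2-1)/2$, so that $\gamma(\lambda_0)=5$.

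Both of our mechanisms hold a vote between the prediction and a lottery over two other candidate locations.

> **Algorithm 1 (Voting against a lottery).**
> **Input:** $\mathcal C=(x_1,\dots,x_n)$. **Prediction:** $p$.
> **Parameters, independent of $\mathcal C$:** points $a,b\in X$ and a nonincreasing function $\varphi:\{0,\dots,n\}\to[0,1]$.
>
> 1. Call agent $i$ a *supporter* if $d(x_i,p)\ge\frac12\big(d(x_i,a)+d(x_i,b)\big)$, and an *opponent* otherwise. Let $s$ be the number of supporters.
> 2. Return $p$ with probability $1-\varphi(s)$. Otherwise return $a$ or $b$ according to a fair coin.

The *triangle mechanism* with parameter $\lambda$ chooses $a$ and $b$, possibly equal, to maximize
$$4d(p,a)+4d(p,b)+d(a,b).$$
It then sets
$$k=\frac{d(a,b)}{d(p,a)+d(p,b)},\qquad U=1+\frac k4,\qquad g=1-\frac{3k}4,\qquad \ell=1-\frac1{\beta(\lambda)},$$
and uses
$$\varphi(0)=\frac14,\qquad \varphi(s)=\min\Big\{\frac14,\ \frac{\ell}{g}\Big(U+\frac{n-s}{2s}\Big)\Big\}\quad\text{for }s\ge1.$$

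**Theorem 1.** *Let $0<\lambda\le\lambda_0$. In every compact metric space, the triangle mechanism is group strategyproof, $\gamma(\lambda)$-robust and $\beta(\lambda)$-consistent.*

For smaller values of robustness we use the *diameter mechanism* with parameter $\beta\in(1,2]$. It chooses $a,b$ at maximum distance from each other, sets $r=\sqrt{\beta-1}/\beta\le1/2$, and uses
$$\varphi(n)=0,\qquad \varphi(s)=\max\Big\{0,\ \frac{2rn-s}{n-s}\Big\}\quad\text{for }s<n.$$

**Theorem 2.** *In every compact metric space, the diameter mechanism is group strategyproof, $\frac{\beta}{\sqrt{\beta-1}}$-robust and $\beta$-consistent.*

**Remark 1.** Both proofs give expected welfare at least $SW(\mathcal C,p)/\beta$ for *every* prediction $p$. The guarantees therefore degrade gradually with the prediction error. Let $D$ be the diameter of $X$, and suppose $p$ is within $\eta<D/2$ of an optimum. Since $OPT(\mathcal C)\ge nD/2$, the approximation ratio is at most $\min\{\gamma,\ \beta/(1-2\eta/D)\}$.

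Theorem 1 cannot be improved, even if group strategyproofness is relaxed to strategyproofness and only networks are considered.

**Theorem 3.** *For every $\lambda>0$ and $1\le\beta<\beta(\lambda)$, there are a network and a number of agents for which no strategyproof mechanism is both $\beta$-consistent and $\gamma(\lambda)$-robust.*

At $\lambda=1$ the curve reaches $(3/2,3/2)$, the known guarantee on paths. On general networks a second obstruction rules out every robustness below $2$.

**Theorem 4.** *For every $n\ge2$ and $\gamma<\frac{2n}{n+1}$, there is a network on which no strategyproof mechanism for $n$ agents is $\gamma$-robust. Hence the optimal randomized approximation ratio on general networks is $2$.*

**Corollary 1.** *We have $\Gamma(\beta(\lambda))=\gamma(\lambda)$ for $0<\lambda\le\lambda_0$, and $\Gamma(\beta)=2$ for $\beta\ge2$. For all $1<\beta\le2$,*
$$\frac{\beta}{\sqrt{\beta-1}}-0.55\ \le\ \Gamma(\beta)\ \le\ \frac{\beta}{\sqrt{\beta-1}}.$$
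*As $\varepsilon\to0$, we have $\Gamma(1+\varepsilon)=\varepsilon^{-1/2}-\frac12+o(1)$.*

**Remark 2.** Optimality here refers to the worst case over networks. A particular space may allow a better tradeoff.

## 4 Proof Idea for Theorems 1 and 2

Write
$$u(x)=d(x,p),\qquad w(x)=\tfrac12\big(d(x,a)+d(x,b)\big).$$
With $\varphi=\varphi(s)$, Algorithm 1 gives an agent at $x$ the utility $(1-\varphi)u(x)+\varphi w(x)$.

**Group strategyproofness:** Both functions $\varphi$ of Section 3 are nonincreasing. A coalition that raises $\varphi(s)$ must lower $s$, so it contains a true supporter. That agent has $u\ge w$ and does not gain. A coalition that lowers $\varphi(s)$ contains a true opponent, who loses. If $\varphi(s)$ is unchanged, so is the outcome.

It remains to bound the welfare. Robustness requires $\varphi$ to be large enough, and consistency requires it to be small enough. The choice of $a,b$ makes these requirements compatible. Placing $a,b$ far from $p$ helps opponents who live at $p$. Placing them far from each other ensures that no supporter is close to both. The triangle objective balances these two effects.

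## 5 Proof of Theorem 1

Rescale so that $d(p,a)+d(p,b)=2$. Then $d(a,b)=2k$ and $0\le k\le1$. Every $x\in X$ satisfies
$$u(x)+w(x)\ge1,\qquad w(x)\ge k,\qquad 4u(x)+w(x)\le4+2k. \tag{1}$$
The first two inequalities follow from the triangle inequality. For the third, the pairs $(x,a)$ and $(x,b)$ each have objective value at most $8+2k$, and we average these two bounds. The last two inequalities give $u(x)\le U\le5/4$.

Let $r=1/\gamma(\lambda)\le1/5$. From the definitions,
$$r=\lambda(1+\lambda)(1-r),\qquad \ell=\lambda^2(1-r). \tag{2}$$

**Robustness:** Fix $y\in X$, and put $\omega=\min\{u(y),w(y)\}$. Define the surplus of an agent at $x$ by
$$e(x)=(1-\varphi)u(x)+\varphi w(x)-r\,d(x,y).$$
We must prove that $\sum_i e(x_i)\ge0$.

Using $w(x)\ge1-u(x)$ and $d(x,y)\le u(x)+u(y)$, every agent satisfies
$$e(x)\ge\varphi-ru(y)+(1-2\varphi-r)u(x)\ge\varphi-ru(y).$$

A supporter also satisfies $d(x,y)\le w(x)+w(y)\le u(x)+w(y)$, so $d(x,y)\le u(x)+\omega$. Since $u(x)\ge w(x)$ and $\varphi\le(1-r)/2$, its surplus satisfies
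$$e(x)\ge(1-r-\varphi)u(x)+\varphi w(x)-r\omega\ge\frac{1-r}2\big(u(x)+w(x)\big)-r\omega\ge M,$$
where $M=\frac{1-r}2-r\omega>0$. It therefore suffices to prove
$$(n-s)\big(\varphi-ru(y)\big)+sM\ge0. \tag{3}$$

This is clear if $s=n$. It is also clear if $\varphi=1/4$, because $ru(y)\le1/4$. In the remaining case $t=s/(n-s)$ is positive and finite, and the AM–GM inequality gives
$$\varphi+tM=\frac{\ell U}g+\frac{\ell}{2gt}+tM\ \ge\ \frac{\ell U}g+\sqrt{\frac{2\ell M}g}.$$
Subtract $ru(y)$, substitute (2), and divide by $\lambda(1-r)$. We see that (3) follows if
$$H(\lambda):=\lambda\Big(\frac Ug-u(y)\Big)+\sqrt{\frac{1-2\lambda(1+\lambda)\omega}{g}}-u(y)\ \ge\ 0.$$

The points $a,b$ do not depend on $\lambda$. On $[0,\lambda_0]$ the radicand is a positive concave function of $\lambda$, so $H$ is concave. It is thus enough to check the two endpoints.

At $\lambda=0$ we have $U^2g\le e^{k/2}e^{-3k/4}\le1$. Hence $H(0)\ge g^{-1/2}-U\ge0$.

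At $\lambda_0$ we use $2\lambda_0(1+\lambda_0)=1/2$, $\lambda_0>1/5$ and $U/g\ge u(y)$. By (1), $\omega\le\min\{u(y),\,4+2k-4u(y)\}$. Therefore $5H(\lambda_0)\ge\Psi(u(y))$, where
$$\Psi(v)=\frac Ug+5\sqrt{\frac{1-\frac12\min\{v,\ 4+2k-4v\}}{g}}-6v,\qquad 0\le v\le U.$$
Let $v_0=(4+2k)/5$, which is at most $U$. The function $\Psi$ is decreasing on $[0,v_0]$ and concave on $[v_0,U]$. Its minimum is therefore attained at $U$ or at $v_0$. Put $z=k/g$, so that
$$U/g=1+z,\qquad z\ge k+\tfrac34k^2+\tfrac9{16}k^3.$$

**Proving $\Psi(U)\ge0$:** The radicand equals $1+z/4$, which is at least $1+k/4\ge(1+k/10)^2$. Hence
$$\Psi(U)\ge(1+k)+(5+k/2)-6U=0.$$

**Proving $\Psi(v_0)\ge0$:** We have
$$\Psi(v_0)=\sqrt{15+6.25z}-(3.8+2.4k-z)\ \ge\ \sqrt{15+6.25z}-P,$$
where $P=3.8+1.4k-0.75k^2$. For $0\le k\le1$,
$$\begin{aligned}15+6.25z-P^2&\ge0.56-4.39k+8.4275k^2+5.6k^3-0.5625k^4\\&\ge0.56-4.39k+8.4k^2+5k^3\\&=(0.56-4.44k+9.4k^2)+5k(k-0.1)^2.\end{aligned}$$
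The quadratic in parentheses has discriminant $19.7136-21.056<0$, so it is positive. This proves (3).

**Consistency:** We show that the expected welfare is at least $(1-\ell)SW(\mathcal C,p)$. Equivalently,
$$\sum_i\big[(\varphi-\ell)u(x_i)-\varphi w(x_i)\big]\le0.$$
This is immediate if $\varphi\le\ell$, so assume $\varphi>\ell$.

An opponent has $u<w$, and hence $w>1/2$ by (1). Its term is at most $-\ell w\le-\ell/2$. A supporter's term is at most $(\varphi-\ell)U-\varphi k=\varphi g-\ell U$. The sum is therefore at most
$$s(\varphi g-\ell U)-\frac{(n-s)\ell}2,$$
which is nonpositive by the definition of $\varphi$. $\square$

## 6 Proof of Theorem 2

Rescale so that the diameter is $1$. Then $u(x)\le1$ and $w(x)\ge1/2$ for all $x$.

**Robustness:** A supporter has utility at least $1/2$, and an opponent has utility at least $\varphi/2$. The expected welfare is thus at least
$$\frac s2+\frac{(n-s)\varphi}2\ \ge\ rn\ \ge\ r\cdot OPT(\mathcal C).$$

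**Consistency:** We may assume $\varphi>0$, since otherwise the mechanism returns $p$. Put $\sigma=s/n$, $S_u=\sum_iu(x_i)$ and $S_w=\sum_iw(x_i)$. Then $S_u-S_w\le s/2\le\sigma S_w$, so $S_u-S_w\le\frac{\sigma}{1+\sigma}S_u$. The welfare lost relative to $p$ is
$$\varphi\,(S_u-S_w)\le\frac{\sigma(2r-\sigma)}{1-\sigma^2}\,S_u.$$
Let $\ell=1-1/\beta$, so that $r^2=\ell(1-\ell)$. By AM–GM, $2r\sigma\le\ell+(1-\ell)\sigma^2$, which says that the fraction above is at most $\ell$. The expected welfare is therefore at least $S_u/\beta$. $\square$

## 7 Proof Idea for Theorems 3 and 4

A randomized mechanism can deter a lie by placing the facility, with some probability, near the liar's true location. We remove this option by splitting each location into many mutually distant copies. In the limit, a point behaves as if it were at positive distance from itself.

**Definition 3.** A *diffuse space* is a finite set $B$ with a symmetric function $\kappa:B\times B\to[0,\infty)$ such that $\kappa(x,z)\le\kappa(x,y)+\kappa(y,z)$ for all $x,y,z$. We do not require $\kappa(x,x)=0$.

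The definitions of utility, strategyproofness, consistency and robustness apply to diffuse spaces, with $\kappa$ in place of $d$.

**Lemma 1.** *Fix $n,\beta,\gamma$. If every network admits a strategyproof, $\beta$-consistent and $\gamma$-robust mechanism for $n$ agents, then so does every diffuse space.*

**Proof.** Different predictions can be treated separately, so fix a prediction $o\in B$. A mechanism is then a point of the compact set $\Delta(B)^{B^n}$, and the requirements are finitely many weak linear inequalities. It suffices to satisfy them up to an arbitrarily small additive error.

*Step 1: $\kappa$ is a metric.* Rescale so that $\kappa\le2$, and let $K$ be a large integer. Build a network with vertex set $B^K$. If two tuples differ in exactly one coordinate, with entries $x$ and $x'$, join them by an edge of length $\kappa(x,x')/K$. The distance between two tuples is then the average of their coordinatewise distances. Write $\bar x=(x,\dots,x)$. Attach a new leaf $p$ to $\bar o$ by an edge of length $1/K$.

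Every point $y$ of this network is within $1/K$ of a tuple. Take a nearest tuple, breaking ties in a fixed order, and let $\pi(y)\in\Delta(B)$ be the distribution of a uniformly random entry of it. For all $x\in B$,
$$|d(\bar x,y)-\kappa(x,\pi(y))|\le1/K,\qquad d(\bar x,p)=\kappa(x,o)+1/K. \tag{4}$$

For $\mathcal C\in B^n$, let $\bar{\mathcal C}=(\bar x_1,\dots,\bar x_n)$. Since $x\mapsto\bar x$ preserves distances, $OPT(\bar{\mathcal C})\ge OPT(\mathcal C)$. If $o$ is optimal for $\mathcal C$, then (4) gives, for every $y$,
$$SW(\bar{\mathcal C},y)\le OPT(\mathcal C)+n/K=SW(\bar{\mathcal C},p).$$
Thus $p$ is exactly optimal for $\bar{\mathcal C}$.

Let $f$ be the assumed mechanism on the network. On input $\mathcal C$, draw $y$ from $f(\bar{\mathcal C},p)$ and then draw the output from $\pi(y)$. By (4), this mechanism is strategyproof up to an error of $2/K$ and meets both welfare requirements up to $n/K$.

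Step 1 also covers pseudometrics: identify points at distance zero and output representatives.

*Step 2: general $\kappa$.* Let $B'=B\times\{0,\dots,N\}$. Set $d'((x,j),(y,j'))=\kappa(x,y)$ when the two pairs are distinct, and $0$ when they are equal. This is a pseudometric, so Step 1 provides a mechanism $f'$ on $B'$. Give it the prediction $(o,0)$.

On input $(x_1,\dots,x_n)$, draw $J_1,\dots,J_n$ independently and uniformly from $\{1,\dots,N\}$. Run $f'$ on $((x_1,J_1),\dots,(x_n,J_n))$ and return the first coordinate of its output.

We always have $d'\le\kappa$, with equality between $(x_i,J_i)$ and any $(y,0)$. So the lifted profile has the same optimal value as the original, and $(o,0)$ is optimal whenever $o$ is. Passing to the first coordinate lowers nobody's utility. Both welfare requirements follow.

For incentives, suppose agent $i$ is at $x$, and let $J$ be one more independent uniform index in $\{1,\dots,N\}$. The agent's truthful utility in $B$ is at least the expected truthful utility of an agent at $(x,J)$ in $B'$. That in turn is at least the expected utility that $(x,J)$ obtains by reporting $(x',J_i)$. The outcome of this last report is independent of $J$, so it equals $(x,J)$ with probability at most $1/N$. At every other outcome, $d'$ and $\kappa$ agree. Hence reporting $x'$ in $B$ gains at most $(\max\kappa)/N$. $\square$

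## 8 Proof of Theorem 3

Write $\gamma=\gamma(\lambda)$. Since $\beta(\lambda)=\lambda\gamma$,
$$\frac{\lambda(2+\lambda)}{\gamma}+\frac{1+2\lambda}{\beta(\lambda)}=\frac{(1+\lambda)(1+\lambda+\lambda^2)}{\beta(\lambda)}=(1+\lambda)^2.$$
As $\beta<\beta(\lambda)$, some positive rational $t=n_1/n_0$ near $\lambda$ satisfies
$$\frac{t(2+t)}\gamma+\frac{1+2t}\beta>(1+t)^2. \tag{5}$$
Let $n=n_0+n_1$, and suppose that every network admits a strategyproof, $\beta$-consistent and $\gamma$-robust mechanism for $n$ agents.

For $0<\delta<\min\{1,t\}$, consider
$$B=\{-1,-\delta,\delta,1\},\qquad \kappa(x,y)=1-xy.$$
The expression $\kappa(x,y)+\kappa(y,z)-\kappa(x,z)$ is affine in each variable. On $\{-1,1\}^3$ it equals $(1-xy)(1-yz)\ge0$, so it is nonnegative on all of $[-1,1]^3$. Thus $B$ is a diffuse space, and Lemma 1 provides a mechanism on it. Fix the prediction $-1$.

An agent at $x$ has utility $1-xm$ for a lottery with mean $m$. Two locations of the same sign therefore rank all lotteries identically. Applying strategyproofness in both directions shows that the mean of the outcome does not change when one agent moves between two such locations. Consequently the following two profiles produce the same mean $m$:

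- $\mathcal C_1$ has $n_0$ agents at $-1$ and $n_1$ agents at $\delta$.
- $\mathcal C_2$ has the first group at $-\delta$ and the second at $1$.

Robustness on $\mathcal C_1$, compared with the location $1$, gives
$$1+t+m(1-t\delta)\ge\frac{2+t-t\delta}\gamma.$$
On $\mathcal C_2$, a location $y$ has welfare $n_0\big(1+t-y(t-\delta)\big)$, so the prediction $-1$ is optimal. Consistency gives
$$1+t-m(t-\delta)\ge\frac{1+2t-\delta}\beta.$$
Multiplying the first inequality by $t$ and adding the second, we obtain
$$(1+t)^2+m\delta(1-t^2)\ge\frac{t(2+t-t\delta)}\gamma+\frac{1+2t-\delta}\beta.$$
Since $|m|\le1$, this contradicts (5) for small $\delta$. $\square$

## 9 Proof of Theorem 4

We use a classical theorem on cardinal voting. Let $A$ be a finite set with $|A|\ge3$. Let $\mathcal V$ be the set of functions $v:A\to[0,1]$ that have minimum $0$ and take the value $1$ at exactly one alternative, denoted $\mathrm{top}(v)$. A rule $G:\mathcal V^n\to\Delta(A)$ is *unanimous* if it selects an alternative with probability one whenever that alternative is every agent's top.

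**Hylland's theorem** ([10]; see [5, Theorem 1] and its erratum). *If $G$ is unanimous and strategyproof in expectation, then there are weights $\rho_1,\dots,\rho_n\ge0$ with sum $1$ such that, on every profile, $G$ draws agent $i$ with probability $\rho_i$ and selects $\mathrm{top}(v_i)$.*

An approximation mechanism need not be unanimous, so this theorem does not apply directly. We first find a scale at which unanimous agents can direct as much probability to a small set as they can to a much larger one. Dividing by that probability will produce a unanimous rule.

Suppose that every network admits a strategyproof $\gamma$-robust mechanism for $n$ agents. By Lemma 1 with $\beta=\gamma$, so does every diffuse space. We fix a prediction arbitrarily and omit it from the notation.

Let $0<\epsilon<1/4$ and $c=1-2\epsilon$. Let $A=\{0,\dots,q-1\}$ with $q\ge\max\{n+1,2/\epsilon\}$, and let $W=[-\epsilon,c]^A$. Write $\mathbf 1_j$ for the indicator vector of $j\in A$.

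**Lemma 2.** *There are a number $\tau\in[0,1]$ and a map $h:W^n\to[0,1]^A$ such that, for all $\xi=(\xi_1,\dots,\xi_n)\in W^n$, all agents $i$, all $\xi_i'\in W$ and all $j\in A$:*

1. $\langle\xi_i,h(\xi)\rangle\ge\langle\xi_i,h(\xi_i',\xi_{-i})\rangle$;
2. $\|h(\xi)\|_1\le\tau$;
3. $h_j(c\mathbf 1_j,\dots,c\mathbf 1_j)=\tau$;
4. $n+\sum_i\langle\xi_i,h(\xi)\rangle\ge\frac1\gamma\big(n+\sum_i\xi_i(j)\big)$.

**Proof.** The pairs $(\tau,h)$ form a compact space in the product topology, and each condition is closed. By the finite intersection property, it suffices to fix a finite set $V\subset[-\epsilon,c]$ containing $0$ and $c$, and an integer $L\ge1$, and to satisfy the conditions for vectors in $V^A$, with $\tau+1/L$ in place of $\tau$ in condition 2.

Let $Y$ be a set of size $q^L$, let $Z$ be the set of all functions $Y\to V$, and let $B=Y\sqcup Z$. Define
$$\kappa(z,y)=\kappa(y,z)=1+z(y)\qquad\text{for }z\in Z,\ y\in Y,$$
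and set $\kappa=1$ on $Y\times Y$ and on $Z\times Z$. All values lie in $[1-\epsilon,\,2-2\epsilon]$, so the triangle inequality holds.

Let $F$ be a strategyproof $\gamma$-robust mechanism on this diffuse space. Permutations of $Y$ act on $B$ and preserve $\kappa$. Averaging the conjugates of $F$ under this action preserves strategyproofness and robustness. We may therefore assume that $F$ commutes with the action.

For $T\subseteq Y$, let $z_T\in Z$ equal $c$ on $T$ and $0$ elsewhere. Consider the probability that $F(z_T,\dots,z_T)$ assigns to $T$. By symmetry it depends only on $|T|$, and we denote it by $\tau(|T|)$.

An agent at $z_T$ has utility $1+c\mu(T)$ for a lottery $\mu$. By strategyproofness, changing any one report to $z_T$ cannot lower the probability of $T$. Changing all the reports in turn gives
$$F(\mathcal C)(T)\le\tau(|T|)\qquad\text{for every profile }\mathcal C. \tag{6}$$

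The numbers $\tau(1),\tau(q),\dots,\tau(q^L)$ lie in $[0,1]$. Hence some $l<L$ satisfies
$$\tau(q^{l+1})\le\tau(q^l)+1/L.$$
Set $\tau=\tau(q^l)$, and choose disjoint sets $T_j\subset Y$ of size $q^l$, one for each $j\in A$. For $\zeta\in V^A$, let $z_\zeta\in Z$ equal $\zeta(j)$ on each $T_j$ and $0$ elsewhere. Define
$$h_j(\xi)=F(z_{\xi_1},\dots,z_{\xi_n})(T_j).$$

On this profile, an agent truly located at $z_\zeta$ has utility $1+\langle\zeta,h(\xi)\rangle$. Condition 1 therefore follows from strategyproofness. Condition 2 follows from (6) applied to $\bigcup_jT_j$. Condition 3 is the definition of $\tau$. Condition 4 is robustness, compared with any point of $T_j$. $\square$

**Constructing a voting rule:** For $v\in\mathcal V$, let $\bar v$ be its average over $A$, and put
$$\xi[v]=\begin{cases}c\,(v-\bar v)&\text{if }\bar v\le\epsilon,\\ \epsilon\,(v-\bar v)&\text{otherwise.}\end{cases}$$
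The vector $\xi[v]$ belongs to $W$, has coordinate sum zero, and ranks lotteries on $A$ exactly as $v$ does.

Assume for now that $\tau>0$. Given $(v_1,\dots,v_n)$, let $\xi_i=\xi[v_i]$ and define
$$G(v_1,\dots,v_n)=\frac{h(\xi)}\tau+\Big(1-\frac{\|h(\xi)\|_1}\tau\Big)\,\mathrm{Unif}(A).$$
This is a lottery by condition 2. The uniform term is orthogonal to every $\xi[v]$, so $G$ is strategyproof by condition 1.

**Unanimity:** Suppose all the $v_i$ have top $j$. Conditions 2 and 3 give $h(c\mathbf 1_j,\dots,c\mathbf 1_j)=\tau\mathbf 1_j$. Replace the arguments by $\xi_1,\dots,\xi_n$, one at a time.

If $h=\tau\mathbf 1_j$ before the $i$th replacement, then condition 1 gives $\langle\xi_i,h\rangle\ge\tau\xi_i(j)$ after it. But $\xi_i(j)$ is positive and is the unique largest coordinate of $\xi_i$. Together with condition 2, this forces $h=\tau\mathbf 1_j$ again. Hence $G$ selects $j$ with probability one, and Hylland's theorem applies.

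**A bad profile:** For $i=1,\dots,n$, let $v_i(i)=1$ and $v_i(0)=1-\epsilon$, and let $v_i$ vanish elsewhere. Then $0<\bar v_i\le2/q\le\epsilon$. Therefore
$$\xi_i(0)\ge c^2,\qquad \xi_i(i)\le1,\qquad \xi_i(j)<0\quad\text{for }j\notin\{0,i\}.$$
Alternative $0$ is almost best for everybody, but it is nobody's top. By Hylland's theorem,
$$\sum_i\langle\xi_i,h(\xi)\rangle=\tau\sum_{j=1}^n\rho_j\sum_i\xi_i(j)\le1.$$
The left-hand side is also at most $1$ when $\tau=0$, since then $h=0$. In both cases, condition 4 with $j=0$ yields
$$\gamma\ge\frac{n(1+c^2)}{n+1}.$$
Letting $\epsilon\to0$ gives $\gamma\ge2n/(n+1)$, which proves the lower bound.

For the matching upper bound, a coin flip between the ends of a diameter gives every agent at least half the diameter. Its approximation ratio is therefore at most $2$. $\square$

## 10 Proof of Corollary 1

Theorem 3 and the monotonicity of the two functions give $\Gamma(\beta(\lambda))\ge\gamma(\lambda)$ for all $\lambda>0$. Theorem 4 gives $\Gamma\ge2$ everywhere. The two exact formulas and the upper bound now follow from Theorems 1 and 2.

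For $\beta=\beta(\lambda)$ we have $\beta/\sqrt{\beta-1}=\gamma(\lambda)\sqrt{1+\lambda}$. Hence
$$\frac\beta{\sqrt{\beta-1}}-\gamma(\lambda)=\frac{\beta(\lambda)}{1+\sqrt{1+\lambda}}. \tag{7}$$
The right-hand side tends to $1/2$ as $\lambda\to0$, which gives the asymptotic formula.

Let $\lambda_1=(\sqrt5-1)/2$, so that $\gamma(\lambda_1)=2$. The function $\beta(\lambda)-0.55(1+\sqrt{1+\lambda})$ is convex, and it is negative at $0$ and at $\lambda_1$. Thus (7) is below $0.55$ for $0<\lambda\le\lambda_1$. For $\beta(\lambda_1)\le\beta\le2$, the function $\beta/\sqrt{\beta-1}$ is decreasing and hence at most $2.55$, while $\Gamma(\beta)\ge2$. $\square$

## 11 Related Work

The closest work is that of Istrate and Bonchiş [11], whose prediction model we use, and of Cheng, Yu and Zhang [4]. The randomized path mechanism of [4] already lets a vote count determine the probabilities of two locations. Feigenbaum and Sethuraman [6] proved the lower bound $2/\sqrt3$ on a segment, and Chan, Lin and Wang [3] recently studied $L_p$ objectives there. Mechanism design with predictions was initiated in [1, 12].

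Several ingredients of our proofs come from cardinal voting. Rules that choose between two fixed lotteries are related to the generalized duple schemes of Barberà, Bogomolnaia and van der Stel [2]. Section 8 uses the familiar fact that a strategyproof rule cannot elicit the intensity of a preference; see [7, 9] for related arguments. The averaging over permutations in Lemma 2 is standard and appears, for example, in Filos-Ratsikas and Miltersen [8]. Their polynomial impossibility bounds for range voting apply to ordinal and to mixed-unilateral rules, whereas we need a bound for unrestricted rules. The observation that random dictatorship misses good compromises goes back at least to Zeckhauser [13].

## 12 Conclusions and Open Problems

On general networks, strategyproof mechanisms cannot beat a coin flip in the worst case. With one predicted location, they can come within a factor $1+\varepsilon$ of the optimum when the prediction is right, and stay within about $1/\sqrt\varepsilon$ when it is wrong. The following questions remain open.

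1. For robustness $2\le\gamma<5$ our bounds on the tradeoff do not match. Is $\Gamma(\beta(\lambda))=\max\{2,\gamma(\lambda)\}$ for all $\lambda$?
2. Theorem 4 uses compactness and gives no bound on the size of the network. How quickly does the worst optimal ratio approach $2$ as networks grow?
3. Is the deterministic ratio $4$ of [4] optimal on general networks?
4. What are the optimal randomized tradeoffs on a segment, on trees and in Euclidean spaces?
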